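# Minimal depth and interactions in high-dimensional random forests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimal depth ranks the variables of a random forest by how close to the root they are first split. It is a standard tool for high-dimensional screening, but its consistency has been an open question. We determine when it finds main effects and pure interactions in sparse binary models, for forests grown with resampling, random candidate variables and the Gini criterion. Main effects are found. A pure two-way interaction has a sharp threshold, whose exponent is an explicit function of *mtry* and the resampling rate. With $d$ variables, the bootstrap and $\textit{mtry}=d/3$, the threshold is $d^{2\sqrt2-2}$ terminal nodes per tree, so fewer observations than variables can suffice. A pure three-way interaction is missed at every polynomial sample size, even by fully grown trees.

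## Contents

1. Introduction
2. Forests on sparse binary models
3. Competition at a node
4. Splits near the root
5. Splits far from the root
6. Noise variables and main effects
7. Interactions
8. An example

## 1. Introduction

Give the root of a binary tree $T$ depth zero. The *minimal depth* of a variable $v$ is

$$D_v(T)=\min\{h:\text{some node of depth }h\text{ splits on }v\},$$

or the height of $T$ if $v$ is never used. Averaging over a random forest [3] gives a number $\bar D_v$, and variables with small $\bar D_v$ are selected.

The method is due to Ishwaran, Kogalur, Gorodeski, Minn and Lauer [8]. They derived the distribution of $D_v$ for an uninformative variable, under the working assumption that each node chooses it with probability $1/d$, where $d$ is the number of variables. That calculation does not decide whether the ranking is consistent. All trees share one data set, so a noise variable that happens to fit those data has an advantage which averaging cannot remove. To our knowledge, neither consistency nor inconsistency has been proved.

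The interesting variables are those with no marginal effect. Forests are recommended for genetic screening because they might find such variables [12], although simulations with other importance measures give mixed evidence [15, 16]. Existing guarantees concern marginal effects [10], or threshold interactions whose variables have marginal effects [2]. The total impurity importance of noise variables is bounded in [11]. The closest result is due to Tan, Klusowski and Balasubramanian [14]. They prove that greedy trees and forests need $\exp(\Omega(d))$ observations to *predict* a function that lacks the merged-staircase property of [1], for example $x_1x_2$. This leaves open whether a forest can *rank* its variables correctly.

We give a sharp answer. Suppose each node sees about $d^\alpha$ candidates and each tree has about $d^\gamma$ terminal nodes. Let $\rho$ be the subsampling fraction, with $\rho=1/2$ for the bootstrap, and put

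$$\kappa=\frac{(\sqrt\alpha-\sqrt\rho)_+^2}{1-\rho}. \tag{1.1}$$

We show that the minimal depths of the noise variables have range $d^{\alpha-1-\kappa+o(1)}$. A main effect clears this range. A pure pair clears it if $\gamma+\kappa>1$, and is outranked by polynomially many noise variables if $\gamma+\kappa<1$. Fully grown trees on large samples behave as if $\gamma=1$, and miss pure interactions of order three or more.

The scope of these results should be kept in mind. Covariates are independent signs and the outcome is binary. When the sample is smaller than $d$, terminal nodes must contain a small power of $d$ observations. We also require condition (2.2) below, and we do not treat the boundary $\gamma+\kappa=1$.

## 2. Forests on sparse binary models

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ is uniform on $\{-1,1\}^d$, $Y\in\{-1,1\}$, and

$$\mathbb E(Y\mid X=x)=\mu(x)=\sum_{U\subseteq S}\hat\mu(U)\prod_{j\in U}x_j .$$

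The set $S$ and the function $\mu$ are fixed as $d\to\infty$, and $\max|\mu|<1$. Variables outside $S$ are *noise*. Write $\mathbf x_v=(X_{iv})_{i\le n}$ for the column of $v$.

DEFINITION 1. A *seed* $\Theta$ consists of resampling counts $\omega_1,\dots,\omega_n$ and candidate lists. The counts come from the bootstrap, in which case we set $\rho=1/2$, or from drawing $\lfloor\rho n\rfloor$ cases without replacement, $0<\rho<1$. An *address* $a$ is a finite left-right word, of length $|a|$. Each address has an independent, uniformly random ordered list $C_a$ of $q$ distinct variables.

A node at address $a$ with in-bag cases of both classes is split on the member of $C_a$ giving the largest Gini decrease, among those not constant on these cases. Ties go to the earliest member. If there is no such member, the node is terminal. We set $\bar D_v=\mathbb E_\Theta D_v$, where the subscript means that the data are held fixed.

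Assume $n=d^{\beta+o(1)}$ and $q=d^{\alpha+o(1)}\le d/2$, with $\beta>0$ and $0<\alpha\le1$. We consider two regimes.

- **(A)** Trees stop at depth $J=(\gamma+o(1))\log_2d$, where $0<\gamma<\min(\beta,1)$.
- **(B)** Trees are fully grown and $\beta>1$. Here we set $\gamma=1$.

Put

$$\pi=q/d,\qquad \eta=d^{\alpha-1-\kappa},\qquad \tau=d^{\gamma/2-1}. \tag{2.1}$$

Our standing assumption is that $\tau$ is polynomially smaller than $\eta$:

$$\alpha-\kappa>\gamma/2. \tag{2.2}$$

For the bootstrap this holds in regime (A) whenever $\alpha\ge1/2$, and in regime (B) whenever $\alpha>1/2$.

DEFINITION 2. Let $M$ be a nonempty subset of $S$, or a single noise variable. Call $M$ *$k$-masking* if every $U$ with $\hat\mu(U)\ne0$ meets $M$ in either no elements or at least $k$ elements.

Given $Y$ and the variables outside $M$, any $k-1$ variables of such a set are independent fair signs. To see this, average the joint density $1+y\mu(x)$ over the remaining variables of $M$, which removes every term meeting $M$. A single noise variable is $k$-masking for every $k$.

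### 2.1. Conventions

A quantity is *negligible* if it is $O(d^{-K})$ for every $K$. An event holds *almost always* if its complement has negligible probability, and *with high probability* if its probability tends to one. By Markov's inequality, a negligible event for data and seed almost always has negligible $\mathbb P_\Theta$-probability. We omit negligible terms from inequalities.

Write $f\lesssim g$ if $f\le d^\varepsilon g$ for every fixed $\varepsilon>0$ and large $d$. For random $f$, the accompanying probability statement applies to each $\varepsilon$. Positive constants $c,C$ may change between occurrences. Set

$$L=\sqrt{2\log d},\qquad h_0=\lceil\sqrt{\log d}\,\rceil .$$

Besides the inequalities of Hoeffding, Bernstein and Burkholder, we use two classical facts.

*Moderate deviations* [13, 6]. Let $V$ be a sum of independent centered terms bounded by $d^{-c}$, with total variance one. Alternatively, let $V$ be the standardized sum of $\lfloor\rho n\rfloor$ draws without replacement from $n$ bounded numbers whose variance is bounded below. Then $\mathbb P(V\ge xL)=d^{-x^2+o(1)}$ for fixed $x>0$.

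*Anticoncentration* [5]. If $k$ coefficients have absolute value at least $s$, their sum with independent fair signs lies in a given interval of length $s$ with probability at most $Ck^{-1/2}$.

## 3. Competition at a node

### 3.1. Scores

A *cell* $t$ of depth $h$ is a subcube obtained by fixing $h$ variables. Put $N_t=n2^{-h}$, and let $\bar Y_t$ be the in-bag mean in $t$. Let $\phi_t\in\mathbb R^n$ be the unit vector proportional to $\big(\omega_i1\{X_i\in t\}(Y_i-\bar Y_t)\big)_i$. For a column $\xi\in\{-1,1\}^n$ with in-bag mean $\bar\xi_t$ in $t$, define

$$Z_t(\xi)=\langle\phi_t,\xi\rangle,\qquad \Gamma_t(\xi)=\frac{|Z_t(\xi)|}{\sqrt{1-\bar\xi_t^{\,2}}}.$$

The Gini decrease from splitting $t$ on $\xi$ is $\Gamma_t(\xi)^2$ times a factor not depending on $\xi$. Hence the candidate with the largest $\Gamma_t$ wins.

Until Lemma 4, $J$ may be any depth with $n2^{-J}\ge d^c$. Primes refer to an independent seed.

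**Lemma 1.** *There is a deterministic $b=(\sqrt\alpha-o(1))L$ such that the following hold almost always, for all cells of depth at most $J$.*

(a) *The nonzero entries of $\phi_t$ have absolute value between $cN_t^{-1/2}$ and $CN_t^{-1/2}\log d$. A subcell fixing $\ell\le h_0$ more variables carries a share of order $2^{-\ell}$ of $\|\phi_t\|^2$. Also $\bar Y_t=\mathbb E(Y\mid X\in t)+O(d^{-c})$.*

(b) *$|\langle\phi_t,\phi'_{t'}\rangle|\le\rho+o(1)$.*

(c) *If $v$ is free in $t$ and $|\mathbb E(YX_v\mid X\in t)|$ is bounded below, then $|Z_t(\mathbf x_v)|\ge cN_t^{1/2}$.*

(d) *Every noise column $\xi$ that is free in $t$ satisfies*

$$|Z_t(\xi)|\le\log^2d,\qquad 0\le\Gamma_t(\xi)-|Z_t(\xi)|\le N_t^{-1/2}. \tag{3.1}$$

(e) *Every list $C_a$ with $|a|\le J$ contains three noise variables that are free in $t$ and have $|Z_t|\ge b+1$.*

PROOF. The counts are independent Poisson or Bernoulli variables, conditioned on an event of probability at least $cn^{-1/2}$. Put $n_0=\sum_i\omega_i$. Almost always $\max_i\omega_i\le\log d$ and, up to factors $1+O(d^{-c})$,

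$$\sum_i\omega_i^2=\frac{n_0^2}{\rho n},\qquad \sum_i\omega_i\omega_i'=\frac{n_0^2}{n}.$$

There are $\exp(O(\log^2d))$ cells of depth at most $J+h_0$, each with $N_t\ge d^c$. Bernstein's inequality therefore gives, almost always and for all of them,

$$\sum_is_i1\{X_i\in t,Y_i=y\}=(1+O(d^{-c}))\,\mathbb P(X\in t,Y=y)\sum_is_i ,$$

where $s_i$ is $\omega_i$, $\omega_i^2$ or $\omega_i\omega_i'$. Since $\max|\mu|<1$, this implies (a) and (c).

For (b), put $f_i=1\{X_i\in t\}(Y_i-\bar Y_t)$ and define $f'_i$ likewise. Cauchy–Schwarz bounds $|\sum\omega_i\omega'_if_if'_i|$ by the geometric mean of $\sum\omega_i\omega_i'f_i^2$ and $\sum\omega_i\omega_i'f_i'^2$. The first of these is $(\rho+o(1))\sum\omega_i^2f_i^2$, and similarly for the second.

Given a cell with these properties, an independent uniform column satisfies

$$\mathbb P(|Z_t(\xi)|\ge xL)\le2d^{-x^2},\qquad \mathbb P(|Z_t(\xi)|\ge xL)=d^{-x^2+o(1)}\ \text{ for fixed }x>0. \tag{3.2}$$

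Hoeffding's inequality for $Z_t(\xi)$ and $\bar\xi_t$ shows that (3.1) fails with probability $\exp(-c\log^4d)$. A union bound gives (d).

For fixed $x<\sqrt\alpha$, (3.2) shows that a list has fewer than three free noise variables with $|Z_t|\ge xL$ with probability $\exp(-d^c)$. Take a union bound and let $x$ increase slowly to $\sqrt\alpha$ to get (e). □

The bounds in (a) and (b) involve only the outcomes, the counts and the columns fixed by the cells concerned. We may therefore assume them while integrating over any other column.

### 3.2. Deleting variables

For a set $B$ of variables, let $T^B$ be the tree grown from the same seed after striking $B$ from every list. It depends on the data only through $\mathscr G_B$, the outcomes and the columns outside $B$. Our sets $B$ contain at most two noise variables, so by Lemma 1 these trees are almost always complete to depth $J$. We abbreviate $\{w\}$ to $w$ and $M\cup\{w\}$ to $M+w$.

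DEFINITION 3. Fix $z\in B$ and a column $\xi$. Let $t$ be the node of $T^B$ at address $a$. There is a *challenge* at $a$ if $z\in C_a$ and $\xi$, put in the place of $z$, would win at $t$. There is an *alarm* at $a$ if $z\in C_a$ and $|Z_t(\xi)|\ge b$. A challenge or alarm *by $z$* uses $\xi=\mathbf x_z$.

Call $\xi$ *blind* if it is uniform and independent of $\mathscr G_B$ and the seed. A deleted noise column is blind. So is each column of a 2-masking set contained in $B$. For a blind column, Lemma 1(e) and (3.1) show that every challenge is almost always an alarm. Each address has alarm probability at most

$$p_0=2\pi e^{-b^2/2}=d^{-1+o(1)}.$$

We use the maximal subtrees of Ishwaran [7]. A *maximal $M$-subtree* is a subtree whose root splits on a variable of $M$ and has no ancestor that does.

**Lemma 2.** *Let $B$ and $M$ be disjoint. The trees $T^B$ and $T^{B\cup M}$ agree outside the maximal $M$-subtrees of $T^B$. At the root of each such subtree, a variable of $M$ challenges $T^{B\cup M}$. In particular, for $h<J$, $D_z\le h$ exactly when $z$ challenges $T^z$ at some depth at most $h$.*

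PROOF. Follow an address from the root. While the two trees have the same cell, they choose the same split unless a member of $M$ beats all the other candidates. □

Thus deleting a variable affects only its maximal subtrees, and the variable's own minimal depth can be read from a tree that never saw it.

### 3.3. Fully grown trees

Fix $0<\delta<1/4$. Call a node $t$ of $T^B$ *open* if fewer than $1/(\pi\log d)$ noise variables outside $B$ are free in $t$ and have $|Z_t|\ge(\sqrt\alpha+\delta)L$.

**Lemma 3.** *Let $B$ contain at most one noise variable, and let $h<J$. The fraction of depth-$h$ nodes of $T^B$ that are not open has expectation $o(1)$. If $2^h\ge d^{1+c}$, this fraction is $o(1)$ almost always. A blind column challenges an open node with probability at least $d^{-1-5\delta}$, over the column and the list at that node.*

PROOF. If $z$ is free in a node of $T^B$, that node also belongs to $T^{B+z}$, by Lemma 2. Given $\mathscr G_{B+z}$ and the seed, the scores of a noise variable $z$ at the depth-$h$ nodes of $T^{B+z}$ are independent. The number reaching $(\sqrt\alpha+\delta)L$ in absolute value has mean at most $2^{h+1}d^{-(\sqrt\alpha+\delta)^2}$. Almost always it is at most twice this bound plus $\log^2d$. Sum over $z$ and multiply by $2^{-h}\pi\log d$ to obtain the first two claims.

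At an open node, with probability at least $c\pi$, the list contains the deleted variable, no other member of $S$, and none of the high-scoring noise variables. A column with $|Z_t|\ge(\sqrt\alpha+2\delta)L$ then wins. Apply (3.2). □

**Lemma 4.** *In regime (B) there is $J=(1+o(1))\log_2d$ such that, almost always, $D_w<J$ for every noise variable $w$. The height of the tree is almost always $O(\log^3d)$.*

PROOF. Take $\delta$ small and $h=\lceil(1+6\delta)\log_2d\rceil$. Almost always half the depth-$h$ nodes of $T^w$ are open. They have disjoint cases and independent lists, so $w$ challenges none of them with probability at most $\exp(-d^\delta/2)$. Use Lemma 2 and let $\delta$ decrease slowly to zero.

By a union bound, almost always every cell of depth $\lceil\log_2n\rceil$ contains at most $\log^3d$ cases. Each further split removes at least one case. □

From now on $2^J=d^{\gamma+o(1)}$ in both regimes. Put $Q_v(h)=\mathbb P_\Theta(D_v\le h)$. For any $v$ and any noise variable $w$,

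$$\bar D_w-\bar D_v=\sum_{h<J}\big(Q_v(h)-Q_w(h)\big)-E_v,\qquad 0\le E_v\lesssim\big(Q_w(J-1)-Q_v(J-1)\big)_+ . \tag{3.3}$$

Here $E_v=\mathbb E_\Theta(D_v-J)_+$. It vanishes in regime (A), and Lemma 4 bounds it in regime (B).

## 4. Splits near the root

Let $A^B(\xi)$ be the $\mathbb P_\Theta$-expected number of alarms in $T^B$ at depths less than $h_0$. For a blind column, $\mathbb EA^B(\xi)\le2^{h_0}p_0\lesssim1/d$. The largest value among $d$ columns is much greater.

**Lemma 5.** *For a blind column and any $\varepsilon>0$, $\mathbb P\{A^B(\xi)>\eta d^\varepsilon\}=o(1/d)$.*

PROOF. If $\alpha\le\rho$, the bound $A^B\le2^{h_0}\pi$ suffices. Suppose $\alpha>\rho$. Fix an address with $|a|<h_0$ and condition on $\mathscr G_B$. Let $\nu$ be the law of $\phi_t$ at this address, replacing $\phi_t$ by zero if the entry bounds of Lemma 1(a) fail. Then $\|\phi\|_\infty\le n^{-2/5}$. By Lemma 1(b), we may assume that $\langle\phi,\phi'\rangle\le\rho+o(1)$ outside a negligible set of pairs.

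The list at $a$ is independent of the cell, so this address contributes $\pi\,\nu\{|\langle\phi,\xi\rangle|\ge b\}$ to $A^B(\xi)$. By symmetry we need only consider $p(\xi)=\nu\{\langle\phi,\xi\rangle\ge b\}$. Set

$$r=\frac{1-\rho}{\sqrt\rho(\sqrt\alpha-\sqrt\rho)}\ge2,\qquad K=1+(r-1)\rho=r\sqrt{\alpha\rho},\qquad \Phi_s(x)=\int e^{s\langle\phi,x\rangle}\,\nu(d\phi).$$

We bound $\mathbb E\Phi_s^r$ for $s=O(L)$ by the interpolation used in Kahane's convexity inequality [9]. For a standard Gaussian vector $g$, let $f(s)=\mathbb E\Phi_s(g)^r$. Integration by parts gives

$$f'(s)\le rsf(s)+r(r-1)s\,\mathbb E\Big[\Phi_s(g)^{r-2}\iint\langle\phi,\phi'\rangle e^{s\langle\phi+\phi',g\rangle}\,d\nu\,d\nu\Big].$$

By Hölder's and Jensen's inequalities, $\mathbb E[\Phi_s^{r-2}e^{s\langle\phi+\phi',g\rangle}]\le e^{r^2s^2}=d^{O(1)}$ for each pair. The exceptional pairs thus contribute a negligible amount. Hence $f'\le rs(K+o(1))f$, and

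$$f(s)\le2\exp\{r(K+o(1))s^2/2\}.$$

Now replace the Gaussian coordinates by signs, one at a time. Third coordinate derivatives of $\Phi_s^r$ are at most $C(sn^{-2/5})^3\Phi_s^r$ in absolute value. Moving a coordinate by $y$ changes $\Phi_s^r$ by a factor at most $\exp(rsn^{-2/5}|y|)$. By Taylor's theorem, each replacement multiplies the expectation by $1+O(s^3n^{-6/5})$. So $\mathbb E\Phi_s(\xi)^r=(1+o(1))f(s)$.

Since $p(\xi)\le e^{-sb}\Phi_s(\xi)$, the choice $s=b/K$ yields

$$\mathbb E\,p(\xi)^r\le d^{-r\alpha/K+o(1)}=d^{-1-r\kappa+o(1)}.$$

Apply Markov's inequality and sum over the $d^{o(1)}$ addresses. □

The exponent is attained. Put $\mu_0=\mathbb EY$. For $0<\theta<1$, call a noise variable $w$ *lucky* if

$$n^{-1/2}\sum_ie_i\ge\theta L,\qquad e_i=X_{iw}(Y_i-\mu_0)/\sqrt{1-\mu_0^2}.$$

**Lemma 6.** *For every $\varepsilon>0$ there is $\theta<1$ such that, almost always, there are $d^{1-\theta^2+o(1)}$ lucky variables and each has $Q_w(0)\ge\eta d^{-\varepsilon}$.*

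PROOF. Given the outcomes, the noise variables are lucky independently, and almost always with probability $d^{-\theta^2+o(1)}$. This gives the count.

Almost always the $e_i$ have empirical variance $1+o(1)$, and the root score of $w$ is $(1+o(1))V+o(1)$, where

$$V=\frac{\sqrt{\rho n}}{n_0}\sum_i\omega_ie_i .$$

For lucky $w$, under $\mathbb P_\Theta$ this has mean at least $\theta\sqrt\rho L$ and variance $1-\rho+o(1)$. Fix $\delta>0$. By moderate deviations, or by Chebyshev's inequality when the positive part below vanishes, the score exceeds $(\sqrt\alpha+2\delta)L$ with probability at least

$$d^{-(\sqrt\alpha+3\delta-\theta\sqrt\rho)_+^2/(1-\rho)-o(1)}.$$

By (3.2) and a binomial tail bound, almost always at most $k=d^{1-\alpha-\delta\sqrt\alpha}+\sqrt{\log d}$ noise variables have absolute root score above $(\sqrt\alpha+\delta)L$. The root list contains $w$, and avoids $S$ and the other such variables, with probability at least $\pi e^{-C\pi(k+|S|)}=\pi d^{-o(1)}$. In that case $w$ wins. Take $\delta$ small and $\theta$ close to one. □

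## 5. Splits far from the root

Deep splits on a noise variable can be far more frequent than splits caused by an interaction. We must show that their frequency is nearly the same for all blind columns. The reason is that independent trees have nearly disjoint deep nodes.

**Lemma 7.** *Almost always, down to depth $J$, no path of $T^B(\Theta)$ shares more than $h_0/4$ noise variables with a path of $T^B(\Theta')$.*

PROOF. Fix $k$. For a tuple $\mathbf z=(z_1,\dots,z_k)$ of distinct noise variables, let $p(\mathbf z)$ be the $\mathbb P_\Theta$-probability that some path splits on them in this order. By Cauchy–Schwarz, the probability that two paths share $k$ noise variables, in any orders, is at most $k!\sum_{\mathbf z}\mathbb Ep(\mathbf z)^2$.

The quantity $\mathbb Ep(\mathbf z)^2$ refers to two independent trees that both use the order $\mathbf z$. Fix the two addresses and the depths of these splits, in at most $4^{J+1}J^{2k}$ ways. Regrow both paths, forcing $z_l$ at its assigned depth and striking all of $\mathbf z$ from the other lists. On the event in question, these are the original paths.

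The two cells at which $z_l$ is forced do not depend on the columns $z_l,\dots,z_k$. Both scores of $z_l$ must reach $b$ in absolute value. By Lemma 1(b), and Hoeffding's inequality for their sum and difference, this has conditional probability at most $d^{-2\alpha/(1+\rho)+o(1)}$. The lists at the forced nodes contribute a further factor $\pi^{2k}$. Therefore

$$\sum_{\mathbf z}\mathbb Ep(\mathbf z)^2\lesssim4^J\big(d\,\pi^2d^{-2\alpha/(1+\rho)}\big)^k\lesssim d^{\,2-k(1-\rho)/(1+\rho)} .$$

Since $k$ is arbitrary and $h_0\to\infty$, the lemma follows. □

Define the expected mass of deep alarms by

$$G^B(\xi)=\mathbb E_\Theta\sum_{h_0\le|a|<J}2^{-|a|}\,1\{\text{alarm at }a\}.$$

**Lemma 8.** *Let $\mathscr A$ be a set of addresses with depths in $[h_0,J)$, determined by $\mathscr G_B$ and $\Theta$. Let $R(\xi)$ be the $\mathbb P_\Theta$-probability of a challenge at some address in $\mathscr A$. For a blind column, almost always,*

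$$|R(\xi)-\mathbb E\{R(\xi)\mid\mathscr G_B\}|\lesssim\tau,\qquad G^B(\xi)\lesssim1/d .$$

PROOF. Fix a case $i$ and a depth $h\in[h_0,J)$, and put $N=n2^{-h}$. Let $I_{ih}$ indicate that flipping $\xi_i$ changes whether there is a challenge at the depth-$h$ node containing $X_i$. We claim that, for every fixed integer $r\ge2$,

$$\mathbb E(\mathbb E_\Theta I_{ih})^r\lesssim(d^{-1}N^{-1/2})^r. \tag{5.1}$$

Expand the power using $r$ independent seeds, with nodes $t_1,\dots,t_r$. All $r$ lists contain the deleted variable with probability $\pi^r$. Now fix the seeds and $\mathscr G_B$.

By Lemma 7, each of the other nodes fixes at least $h_0/2$ variables that are free in $t_l$. By Lemma 1(a), the cases that $t_l$ shares with them carry $o(1)$ of $\|\phi_{t_l}\|^2$. Among its unshared in-bag cases, choose a set $K_l$ of size $\lceil N/\log^3d\rceil$. Lemma 1(a) shows that this is possible and that $K_l$ also carries $o(1)$ of the squared norm. Decompose the score as

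$$Z_{t_l}=Z_l^{\rm shared}+Z_l^{K}+Z_l^{\rm rest}.$$

The first two terms are almost always $o(L)$, by Hoeffding's inequality.

Suppose $I_{ih}=1$ for seed $l$. By (3.1), applied before and after the flip, $|Z_{t_l}|$ lies within $CN^{-1/2}\log d$ of the winning value of $\Gamma$ in $T^B$, which is at least $b+1$. This has two consequences.

First, $|Z_l^{\rm rest}|\ge b-o(L)$. These $r$ events are independent and each has probability $\lesssim d^{-\alpha}$.

Second, $Z_l^K$ lies in one of two intervals of length $CN^{-1/2}\log d$, determined by the coordinates outside $K_1\cup\dots\cup K_r$. Given those coordinates, these $r$ events are independent. By anticoncentration, each has probability $\lesssim N^{-1/2}$. This proves (5.1).

Flipping $\xi_i$ changes $R$ by at most $\sum_h\mathbb E_\Theta I_{ih}$. Reveal the coordinates of $\xi$ in order. Burkholder's inequality [4] and Minkowski's inequality bound the squared $L^r$ norm of a martingale by $C_r$ times the sum of the squared $L^r$ norms of its increments. Hence

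$$\|R-\mathbb E(R\mid\mathscr G_B)\|_r\lesssim\sqrt n\;d^{-1}(n2^{-J})^{-1/2}\lesssim\tau .$$

Each level of $G^B$ is the alarm probability at a uniformly random address of that depth. The same expansion without the sets $K_l$ gives $\|G^B\|_r\lesssim\pi d^{-\alpha}\lesssim1/d$. Markov's inequality, with $r$ arbitrarily large, finishes the proof. □

Let $R_h^B(\xi)$ be the $\mathbb P_\Theta$-probability of a challenge at some depth in $[h_0,h]$, and define the *baseline*

$$m_h^B=\mathbb E\{R_h^B(\xi)\mid\mathscr G_B\}\le\lambda_h:=\min(1,2^{h+1}p_0),$$

where $\xi$ is blind. Permuting the names of the variables in $B$ preserves both $T^B$ and the law of the lists. So the baseline does not depend on which deleted variable lends its place to $\xi$.

**Lemma 9.** *Let $B$ and $M$ be disjoint and nonempty, with $M$ 2-masking. Let $P$ be the $\mathbb P_\Theta$-probability that $T^B$ splits on $M$ at a depth less than $h_0$. Almost always, $P\le\sum_{z\in M}A^{B\cup M}(\mathbf x_z)$ and, for all $h<J$,*

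$$|m_h^B-m_h^{B\cup M}|\le P\lambda_h+\tau d^{o(1)}.$$

PROOF. The bound on $P$ follows from Lemma 2. Let a fresh column take the place of the same $y\in B$ in both trees. Given the counts and the lists at depths less than $h_0$, each challenge probability lies in $[0,\lambda_h]$. The seeds counted by $P$ therefore contribute at most $P\lambda_h$.

For other seeds, Lemma 2 confines the difference to subtrees rooted at an address $a$, $|a|\ge h_0$, where some $z\in M$ raises an alarm in $T^{B\cup M}$. Such a subtree has at most $2^{h+1-|a|}$ addresses of depth at most $h$. Given the alarm, each of their lists contains $y$ with probability at most $\pi$. The fresh column thus challenges at each with probability at most $p_0$, in either tree. The total is at most

$$2^{h+2}p_0\sum_{z\in M}G^{B\cup M}(\mathbf x_z)\lesssim d^{\gamma-2}\le\tau,$$

by Lemma 8. □

## 6. Noise variables and main effects

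**Lemma 10.** *Let $M$ be 2-masking. With high probability, $|Q_w(h)-m_h^M|\lesssim\eta$ for every noise variable $w$ and every $h<J$.*

PROOF. By Lemma 2,

$$R_h^w(\mathbf x_w)\le Q_w(h)\le R_h^w(\mathbf x_w)+A^w(\mathbf x_w). \tag{6.1}$$

Lemmas 5 and 8 give $|Q_w(h)-m_h^w|\lesssim\eta$. If $M\ne\{w\}$, apply Lemmas 9 and 5 to pass from $m_h^w$ to $m_h^{M+w}$, and from there to $m_h^M$. These bounds fail with probability $o(1/d)$, so we may sum over $w$. □

Say that $v$ is *found* if there is $c>0$ such that, with high probability,

$$\bar D_v\le\min_{w\notin S}\bar D_w-\eta d^c .$$

**Theorem 1.** *If $\hat\mu(\{v\})\ne0$, then $v$ is found.*

PROOF. The average of $\mathbb E(YX_v\mid X\in t)$ over the depth-$h$ nodes of $T^v$ is $\hat\mu(\{v\})$. Its absolute value is therefore at least $|\hat\mu(\{v\})|/2$ on a constant fraction of them. By Lemma 1(c,d), $v$ challenges such a node whenever the list contains $v$ and no other member of $S$. Thus

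$$Q_v(h)\ge1-\exp(-c\pi2^h).$$

Lemma 10, with $M$ a noise variable, gives $Q_w(h)\lesssim2^h/d+\eta$. Treating the cases $\pi2^h\le\log^2d$ and $\pi2^h>\log^2d$ separately, we obtain $Q_w(h)-Q_v(h)\lesssim\eta$ for every $h$.

At $h=\lfloor(\gamma/2)\log_2d\rfloor$ we have $Q_w(h)\lesssim\eta$, whereas $Q_v(h)\ge c\min(1,\pi d^{\gamma/2})$. The latter is polynomially larger than $\eta$. Apply (3.3). □

## 7. Interactions

A member of a pure pair gains over noise when its partner has been split by accident higher on the same path. This suggests an advantage of order

$$\sigma=d^{\gamma+\alpha-2}=d^{o(1)}\,2^J\pi/d .$$

Note that $\sigma/\eta=d^{\gamma+\kappa-1}$. The next two theorems show that this comparison is decisive.

**Theorem 2.** *Let $v\in M$. Suppose that $M$ is 3-masking, or that $M$ is 2-masking and $\gamma+\kappa<1$. For every $\varepsilon>0$ there is $c>0$ such that, with high probability, at least $d^c$ noise variables $w$ satisfy*

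$$\bar D_w\le\bar D_v-\eta d^{-\varepsilon}.$$

PROOF. Let $K$ be the $\mathbb P_\Theta$-probability that some path has two splits on $M$ at depths less than $J$. The first two such splits can be placed in $O(J2^J)$ ways. The first requires an alarm in $T^M$, and the second requires membership in a list. So $\mathbb EK\lesssim2^Jp_0\pi\lesssim\sigma$.

Suppose $M$ is 3-masking. The cell of the second split can be computed from $\mathscr G_M$, the seed and the column of the first split, by forcing the first split and otherwise deleting $M$. The second column is uniform and independent of these. So in this case $\mathbb EK\lesssim2^Jp_0^2\lesssim\tau$.

Under either hypothesis we may decrease $\varepsilon$ until $\tau+\mathbb EK\lesssim\eta d^{-3\varepsilon}$. Put $\zeta=\eta d^{-2\varepsilon}$. A split on $v$ with no split on $M$ above it is a challenge to $T^M$. Markov's inequality and Lemma 8 give, with high probability, $\sum_{z\in M}A^M(\mathbf x_z)\le\zeta$ and

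$$Q_v(h)\le A^M(\mathbf x_v)+R_h^M(\mathbf x_v)+K\le m_h^M+3\zeta\qquad(h<J). \tag{7.1}$$

Take the lucky variables of Lemma 6. Discard any in $M$, and any $w$ with $\sum_{z\in M}A^{M+w}(\mathbf x_z)>\zeta$. The latter event has probability $\lesssim d^{-\varepsilon}$ and does not involve column $w$. The expected number of lucky variables discarded for this reason is thus $\lesssim d^{1-\theta^2-\varepsilon}$. With high probability, polynomially many remain.

Fix one of them, and let $P_w=\mathbb P_\Theta(D_w<h_0)\ge\eta d^{-\varepsilon}$. The probability that $T^M$ splits on $w$ at a depth less than $h_0$ is at most $P_w+\zeta$, by Lemma 2. From (6.1), Lemma 8 and two applications of Lemma 9,

$$Q_w(h)\ge m_h^M-P_w\lambda_h-O(\zeta).$$

With (7.1), this gives $Q_w(h)-Q_v(h)\ge-P_w\lambda_h-O(\zeta)$ for every $h<J$.

For $h_0\le h\le(\gamma/2)\log_2d$ we can do better. There $Q_w(h)\ge P_w$ and $m_h^M\le\lambda_h\lesssim\tau$, so $Q_w(h)-Q_v(h)\ge P_w-O(\zeta)$. Finally $\sum_{h<J}\lambda_h=o(\log d)$, since $2^Jp_0\le d^{o(1)}$. By (3.3),

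$$\bar D_v-\bar D_w\ge(\gamma/2-o(1))P_w\log_2d-O(\zeta\log d)\ge\eta d^{-\varepsilon}.\qquad\square$$

**Theorem 3.** *Let $u$ and $v$ be distinct members of a 2-masking set $M$, with $\hat\mu(\{u,v\})\ne0$. If $\gamma+\kappa>1$, then $v$ is found.*

PROOF. All alarms and challenges in this proof refer to $T^M$.

*Step 1: two alarms on one path are rare.* Let $\mathscr K$ be the event that some path carries two alarms by members of $M$ at depths less than $J$. They may differ in variable, address or both.

Condition on $\mathscr G_M$ and the seed. The two scores are centered, with variance one. Their correlation is at most $r$ in absolute value, for a constant $r<1$. For one variable at two nested nodes, this follows from Lemma 1(a), since a constant share of the larger node's squared norm lies outside the smaller node. For two variables, it follows because the conditional law of $X_M$ in each case has density at least $(1-\max|\mu|)/2$ with respect to the uniform law.

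Bernstein's inequality, applied to the sum and difference of the scores, gives

$$\mathbb P(\mathscr K)\lesssim2^J\pi^2d^{-2\alpha/(1+r)}\lesssim\sigma d^{-c_1},\qquad c_1=\alpha\,\frac{1-r}{1+r}.$$

The same bound holds for $\mathbb P_\Theta(\mathscr K)$ with high probability. Outside $\mathscr K$, every challenge by a member of $M$ is an actual split of the tree. By Lemma 8,

$$Q_v(h)\ge R_h^M(\mathbf x_v)-\mathbb P_\Theta(\mathscr K)\ge m_h^M-(\tau+\sigma d^{-c_1})d^{o(1)}\qquad(h<J). \tag{7.2}$$

*Step 2: accidental splits on $u$ expose $v$.* Choose $0<\varepsilon<\min(c_1,\gamma,\gamma+\kappa-1)$. Put

$$j=\lfloor(\gamma-\varepsilon)\log_2d\rfloor,\qquad \sigma_j=2^j\pi/d=\sigma d^{-\varepsilon+o(1)}.$$

Then $\sigma_j$ is polynomially larger than $\eta$, $\tau$ and $\sigma d^{-c_1}$.

Call a depth-$j$ address *ready* if its cell $t$ satisfies $|\mathbb E(YX_uX_v\mid X\in t)|\ge|\hat\mu(\{u,v\})|/2$, and the list of its left daughter contains $v$ and no other member of $S$. Averaging over the level shows that a constant fraction of cells meet the first condition. The second holds independently with probability at least $c\pi$.

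Let $F(\xi)$ be the $\mathbb P_\Theta$-probability that $\xi$, in the place of $u$, challenges a ready address. Lemma 3, with $\delta$ arbitrarily small, shows that with high probability the expected number of such challenges given $\mathscr G_M$ is at least $\sigma_jd^{-o(1)}$. The expected number of pairs of them is at most $(2^j\pi p_0)^2\lesssim\sigma_jd^{-\varepsilon}$. Bonferroni's inequality and Lemma 8 now give, with high probability,

$$F(\mathbf x_u)\ge\sigma_jd^{-o(1)}. \tag{7.3}$$

Outside $\mathscr K$, such a challenge makes the tree split $t$ on $u$. Since $t$ fixes no member of $M$, we have $\mathbb E(YX_v\mid X\in t)=0$. So in either daughter the conditional mean of $YX_v$ is $\pm\mathbb E(YX_uX_v\mid X\in t)$. By Lemma 1(c,d), the left daughter splits on $v$, and $D_v\le j+1$.

*Step 3: this gain is additional to the baseline.* Suppose that $u$ challenges a ready address and that $v$ also challenges at some depth at most $j+1$. Outside $\mathscr K$, the two cells are disjoint, so the two scores are conditionally independent. This event has probability at most

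$$2^j\,2^{j+2}\,\pi p_0^2\lesssim\sigma_jd^{-\varepsilon}.$$

Subtract it and $\mathscr K$ from (7.3), using Markov's inequality. With high probability,

$$Q_v(j+1)\ge m_{j+1}^M+\sigma_jd^{-o(1)}.$$

Insert this bound at level $j+1$ of (3.3), use (7.2) at the other levels, and bound $Q_w$ by Lemma 10. We obtain $\bar D_w-\bar D_v\ge\sigma_jd^{-o(1)}$ for all noise variables $w$. □

### 7.1. Implications for variable selection

**Corollary 1.** *With high probability, $\max_{w\notin S}\bar D_w-\min_{w\notin S}\bar D_w=d^{\alpha-1-\kappa+o(1)}$.*

PROOF. Lemma 10 and (3.3) give the upper bound. Theorem 2, with $M$ a single noise variable, gives the lower bound. □

**Corollary 2.** *Let $\mu$ be a constant plus a sum of nonzero monomials whose variable sets partition $S$, and let $k$ be their largest degree.*

(i) *Suppose $k=1$, or $k=2$ and $\gamma+\kappa>1$. For all sufficiently small $\varepsilon>0$, with high probability,*

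$$\{v:\ \bar D_v<\operatorname{median}_z\bar D_z-\eta d^\varepsilon\}=S .$$

(ii) *Suppose $k\ge3$, or $k=2$ and $\gamma+\kappa<1$. With high probability, every cutoff on $\bar D_v$ that retains all of $S$ also retains at least $d^c$ noise variables.*

PROOF. The variables of a monomial of degree $\ell$ form an $\ell$-masking set. Part (i) follows from Theorems 1 and 3 and Corollary 1. Part (ii) follows from Theorem 2. □

Part (ii) includes data-dependent cutoffs, and in particular the mean-depth cutoff of [8].

**Remark 1.** The results also hold for finite forests of at least $d^2$ trees. Tree heights are almost always $O(\log^3d)$, so Hoeffding's inequality makes all Monte Carlo errors $\lesssim1/d$. This is polynomially smaller than $\eta$.

## 8. An example

Consider

$$\mu(x)=\tfrac14\,(x_1+x_2x_3+x_4x_5x_6).$$

Table 1 evaluates the theory for four settings. Condition (2.2) holds for all four rows in regime (A), and for the last three in regime (B).

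TABLE 1
*Variables found by minimal depth when trees have about $d^\gamma$ terminal nodes. Fully grown trees correspond to $\gamma=1$.*

| *mtry* | Resampling | $\kappa$ | $x_1$ | $x_2,x_3$ | $x_4,x_5,x_6$ |
|---|---|---|---|---|---|
| $\sqrt d$ | bootstrap | $0$ | found | missed for all $\gamma<1$ | missed |
| $d^{3/4}$ | bootstrap | $\approx0.051$ | found | threshold $\gamma\approx0.949$ | missed |
| $d/3$ | bootstrap | $3-2\sqrt2$ | found | threshold $\gamma=2\sqrt2-2$ | missed |
| $d/3$ | subsample, $\rho=1/4$ | $1/3$ | found | threshold $\gamma=2/3$ | missed |

Take $n=d^{0.9}$ and $\gamma=0.85$, with the bootstrap. With $\textit{mtry}=d/3$, the variables $x_2$ and $x_3$ rank ahead of every noise variable, although by [14] the forest cannot predict their interaction. On the same data with $\textit{mtry}=\sqrt d$, they rank behind polynomially many noise variables. Larger candidate lists and smaller subsamples help because they raise $\kappa$: a lucky noise variable then wins the root less often when it is offered. In none of these settings is the change enough to recover the three-way interaction.
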